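# SHARP FISHER INFORMATION BOUNDS FOR FIXED-WEIGHT MIXTURES OF PURE STATES

Claude

*Autonomous unpublished manuscript*

We compare the quantum information of a mixed state model with the mean information of pure state models of which it is a mixture, the weights being independent of the parameter. For orthogonal mixtures in two dimensions the ratio is $(2w-1)^2$ [Luati (2004) *Ann. Statist.* **32** 1770–1779], which can be arbitrarily small. For unitary models there is a mixture with ratio one [Yu (2013) arXiv:1302.5311].

We show that every smooth, finite-dimensional, one-parameter model with locally bounded information is a fixed-weight mixture, possibly continuous, with ratio at least $2/3$. This holds simultaneously at almost all parameter values, and at all of them if the states are invertible. The constant is the best possible in every dimension $d\ge2$. With two parameters it fails, already for qubits. The best constant valid for all finite dimensions and all numbers of parameters is $1/2$.

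**1. Introduction.** The precision with which a parameter $\theta$ can be estimated from a quantum system in the state $\rho(\theta)$ is governed by the quantum information $I(\theta)$ of Helstrom (1967). For a scalar parameter, this is the largest Fisher information that a measurement can supply at the given $\theta$ [Braunstein and Caves (1994)].

A mixed state can be prepared by drawing a label at random, preparing a pure state which depends on the label and on $\theta$, and forgetting the label. Suppose that the distribution of the label does not depend on $\theta$. An observer who knew the label would have at his disposal the mean $J(\theta)$ of the informations of the pure states, and $I(\theta)\le J(\theta)$. The difference is the information lost by mixing.

Luati (2004) computed this loss for two orthogonal pure states in $\mathbb C^2$ with constant weights $w$ and $1-w$. Her equation (8) says that

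$$I(\theta)=(2w-1)^2J(\theta).\tag{1}$$

Thus almost all the information is lost when $w$ is close to $1/2$. She also pointed out that the orthogonal decomposition is only one of infinitely many. This raises the question of how far the factor in (1) can be improved by choosing another one.

Two cases are understood. If $\rho(\theta)=e^{-\mathrm i\theta H}\rho e^{\mathrm i\theta H}$, some decomposition loses nothing. This is the convex roof theorem, conjectured by Tóth and Petz (2013) and proved by Yu (2013). If the weights may depend on $\theta$, and the Fisher information of the label is added to $J$, then again nothing need be lost [Uhlmann (1986), Fujiwara and Imai (2008)]. In that case, however, the label itself generally carries information on $\theta$. For general models with fixed weights we know of no earlier constant bound on the loss, nor of a proof that a loss can be unavoidable.

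In this paper we find the optimal constants for smooth finite-dimensional models with locally bounded information. With one parameter, the factor in (1) can always be raised to at least $2/3$. Qubit models of the form considered by Luati, with colatitude equal to longitude, show that no larger constant is possible. If both the dimension and the number of parameters are arbitrary, the optimal constant is $1/2$. The key step is the construction of one decomposition of a state that retains two thirds of the variance of every observable.

Section 2 gives the definitions. Section 3 contains the constructions and the examples showing that they are optimal. Section 4 discusses the results, and the proofs are collected in Section 5.

**2. Quantum information and fixed-weight decompositions.** Let $2\le d<\infty$. A *model* is a smooth map $\theta\mapsto\rho(\theta)$ from a $k$-dimensional manifold $\Theta$ to the density matrices on $\mathbb C^d$. In a *one-parameter* model, $\Theta$ is an open interval. A state is *faithful* if it is invertible, and a model is faithful if all its states are. A prime denotes differentiation along a tangent vector of $\Theta$.

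The symmetric logarithmic derivative is a Hermitian solution $L$ of $\rho'=\frac12(\rho L+L\rho)$, and the quantum information is $I=\operatorname{tr}\rho L^2$. In an eigenbasis of $\rho$, with eigenvalues $\lambda_j$,

$$I=2\sum_{\lambda_j+\lambda_l>0}\frac{|\rho'_{jl}|^2}{\lambda_j+\lambda_l}=\sup_{A=A^*}\{2\operatorname{tr}A\rho'-\operatorname{tr}\rho A^2\}.\tag{2}$$

This is a quadratic form in the tangent vector, and inequalities between informations are inequalities between such forms. *We assume throughout that $I$ is locally bounded*, which is automatic for faithful models.

Write $V_\rho(A)=\operatorname{tr}\rho A^2-(\operatorname{tr}\rho A)^2$. The Cauchy–Schwarz inequality gives

$$(\operatorname{tr}A\rho')^2\le I\,V_\rho(A).\tag{3}$$

For $x\ne0$ let $\pi(x)=|x\rangle\langle x|/\|x\|^2$. The information of a pure state model $\Pi=\pi(x(\theta))$ is

$$2\operatorname{tr}(\Pi')^2=4\left\{\frac{\|x'\|^2}{\|x\|^2}-\frac{|\langle x|x'\rangle|^2}{\|x\|^4}\right\}.\tag{4}$$

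DEFINITION. A *fixed-weight decomposition* of a model is a jointly measurable family of rank-one projections $\Pi(\theta,\omega)$, with $\omega$ in a probability space not depending on $\theta$, such that:

(i) $E\,\Pi(\theta)=\rho(\theta)$ for almost all $\theta$;

(ii) almost every component $\Pi(\cdot,\omega)$ belongs to the Sobolev space $W^{1,2}_{\rm loc}(\Theta)$;

(iii) the mean information $J(\theta)=2E\operatorname{tr}(\Pi')^2$ is locally integrable.

It is *smooth* if all its components are smooth and (i) holds everywhere.

Finite mixtures of smooth pure state models with constant weights are a special case, so the impossibility results below apply to them. By Fubini's theorem $\rho'=E\,\Pi'$ almost everywhere, and then the last expression in (2) gives $I\le J$. We look for the smallest $C$ such that $J\le CI$ can be achieved.

**3. Sharp bounds in mixed states.** Let $g$ be a standard complex Gaussian vector in $\mathbb C^d$ and $G$ an invertible matrix. The law of $\Pi=\pi(Gg)$ depends only on $\Sigma=GG^*$. It is the complex angular central Gaussian distribution [Tyler (1987), Kent (1997)]. Put

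$$b(\Sigma)=E\,\Pi,\qquad Q_\Sigma(A)=E\,V_\Pi(A).$$

Choose a basis in which $\Sigma=\operatorname{diag}(\tau_1,\dots,\tau_d)$. Then $\Pi$ projects on a vector with coordinates $x_j^{1/2}e^{\mathrm i\varphi_j}$. The phases $\varphi_j$ are uniform, and independent of each other and of

$$x_j=\tau_j\xi_j/N,\qquad N=\textstyle\sum_l\tau_l\xi_l,$$

where the $\xi_j$ are independent standard exponential variables. Hence $b(\Sigma)$ is diagonal, with eigenvalues $\lambda_j=Ex_j>0$. Write $m_{jl}=Ex_jx_l$.

LEMMA 1. *For $j\neq l$,*

$$\tfrac23\lambda_j\lambda_l\le m_{jl}\le\tfrac16(\lambda_j+\lambda_l).$$

These two inequalities control, respectively, the diagonal and the off-diagonal part of an observable.

LEMMA 2. *If $\rho=b(\Sigma)$, then $Q_\Sigma(A)\ge\frac23V_\rho(A)$ for every Hermitian $A$.*

Every faithful state arises in this way. This is a known fact about barycenters on projective space [compare Bourguignon, Li and Yau (1994)], and we include a proof. Let $T_\Sigma$ be the self-adjoint linear map on Hermitian matrices such that $\operatorname{tr}\{A\,T_\Sigma(A)\}=Q_\Sigma(A)$.

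LEMMA 3. *The derivative of $b$ at $\Sigma$ in the direction $\frac12(A\Sigma+\Sigma A)$ is $T_\Sigma(A)$. Moreover, $b$ is a diffeomorphism from the positive definite matrices of determinant one onto the faithful states.*

The remaining models are reached by a limit.

LEMMA 4. *Suppose that each of the faithful models $\rho_\varepsilon=(1-\varepsilon)\rho+\varepsilon\mathsf I/d$, $0<\varepsilon<1$, has a fixed-weight decomposition with $J_\varepsilon\le CI_\varepsilon$ almost everywhere. Then $\rho$ has one with $J\le CI$ almost everywhere.*

We can now draw $g$ once and for all, and let only the matrix $G$ depend on $\theta$. With one parameter, $G$ can be chosen by parallel transport in the sense of Uhlmann (1986), applied to $b^{-1}(\rho)$ in place of $\rho$.

THEOREM 1. *Every one-parameter model has a fixed-weight decomposition such that*

$$I(\theta)\ge\tfrac23J(\theta)\qquad\text{for almost all }\theta.$$

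*If the model is faithful, the decomposition can be taken smooth, with the inequality holding for all $\theta$.*

To show that this is optimal, let $\sigma$ be the vector of Pauli matrices and consider

$$\rho=\tfrac12(\mathsf I+r\,u\cdot\sigma),\qquad u\in S^2,\quad 0<r<1.\tag{5}$$

This is the orthogonal mixture in (1), with $r=2w-1$. Luati (2004) discusses the cases where either the colatitude or the longitude of $u$ is known. Both are unitary models, so by Yu's theorem they admit a decomposition with $J=I$. We let both angles equal $\theta$, so that $u$ describes Viviani's curve.

THEOREM 2. *Let $u(\theta)=(\sin\theta\cos\theta,\ \sin^2\theta,\ \cos\theta)$, $\theta\in\mathbb R$. Every fixed-weight decomposition of* (5) *satisfies*

$$\int_0^{2\pi}I(\theta)\,d\theta\le\tfrac23(1+7r)\int_0^{2\pi}J(\theta)\,d\theta .$$

*Consequently, in each dimension $d\ge2$, the constant $2/3$ in Theorem 1 cannot be increased, even for faithful models.*

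With several parameters, parallel transport depends on the path. We use the positive square root instead.

THEOREM 3. *Every model, with any number of parameters, has a fixed-weight decomposition such that $I\ge\frac12J$ almost everywhere. For a faithful model the inequality holds everywhere for the smooth decomposition*

$$\Pi(\theta)=\pi\big(\Sigma(\theta)^{1/2}g\big),\qquad\Sigma(\theta)=b^{-1}(\rho(\theta)).$$

A factor two also occurs in the comparison of $I$ with the Wigner–Yanase information, which uses $\rho^{1/2}$ [Luo (2004)]. That comparison does not give fixed weights. Nor does it say that the factor is necessary, which is the content of the next result.

In the two models below, $\Theta$ is a compact homogeneous space and $I$ is positive definite. Let $\kappa$ be the mean of $\operatorname{tr}(I^{-1}J)/k$ under the invariant probability on $\Theta$. Clearly $J\le CI$ implies $\kappa\le C$.

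THEOREM 4. (a) *There is an absolute constant $c$ such that, for all sufficiently small $r$, every fixed-weight decomposition of the two-parameter model* (5), *with $\Theta=S^2$, satisfies*

$$\kappa\ge\tfrac32+\tfrac9{80}r^2-cr^3 .$$

*So Theorem 1 does not extend to two parameters, even for qubits.*

(b) *Let $\Theta$ be the set of rank-one projections $R$ on $\mathbb C^d$, and let $\rho(R)=(\mathsf I-R)/(d-1)$. Every fixed-weight decomposition satisfies*

$$\kappa\ge2-\frac1{d-1}.$$

*Consequently no constant larger than $1/2$ is valid in Theorem 3 for all $d$ and $k$, even for faithful models.*

The decompositions constructed above are continuous mixtures. Finite ones do almost as well.

COROLLARY 1. *Let the model be faithful, with $I$ positive definite. Let $\Theta_0\subset\Theta$ be open and relatively compact, and let $\varepsilon>0$. On $\Theta_0$ the model is an equal-weight mixture of finitely many smooth pure state models with $J\le(2+\varepsilon)I$. For a one-parameter model, $2$ can be replaced by $3/2$.*

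**4. Discussion.** The vanishing of the factor (1) near the center of the Bloch ball comes from the choice of orthogonal components. A one-parameter model can always be prepared so that forgetting the label costs at most a third of the information. Theorem 2 shows that the convex roof theorem does not extend beyond unitary models, even to qubits with constant eigenvalues. There the state stays close to $\mathsf I/2$ while its velocity turns through all three directions, and no ensemble is well placed for all of them.

Lemma 2 also answers a question on variances. For one or two observables, every state has a pure state decomposition that preserves the variances on average [Tóth and Petz (2013), Léka and Petz (2013)]. Petz and Virosztek (2014) characterized the sets of observables with this property, and showed that it fails for the three Pauli matrices. The following result gives the exact extent of the failure.

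COROLLARY 2. *Every state $\rho$ on $\mathbb C^d$ has a finite pure state decomposition $\rho=\sum_jw_j\Pi_j$ such that $\sum_jw_jV_{\Pi_j}(A)\ge\frac23V_\rho(A)$ for all Hermitian $A$ simultaneously. The constant is the best possible in every dimension $d\ge2$.*

Couplings of the pure state decompositions of two given states underlie several quantum transport costs [Tóth and Pitrik (2023), Beatty and Stilck França (2024), Borsoni (2025)]. Theorem 3, applied to the model of all faithful states, couples all of these states at once, with a cost that is controlled in every direction by the quantum information.

We have not determined the best constant for a given dimension and a given number $k\ge2$ of parameters, nor for the curves (5) with a given $r$.

**5. Proofs.**

PROOF OF LEMMA 1 (Two moment inequalities). First let $d=2$. By symmetry and continuity we may assume $\tau_1/\tau_2=e^{2y}$ with $y>0$. Put $s=\sinh y$, $c=\cosh y$ and

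$$x=x_1=\frac{e^{2y}U}{e^{2y}U+1-U},$$

where $U=\xi_1/(\xi_1+\xi_2)$ is uniform on $(0,1)$. Integration gives $Ex=\frac12(1+c/s-y/s^2)$. Since $\partial x/\partial y=2x(1-x)$, we obtain

$$Ex(1-x)=\frac{yc-s}{2s^3},\qquad Ex\;E(1-x)=\frac{2ysc-s^2-y^2}{4s^4}.$$

We claim that

$$\tfrac23\,Ex\;E(1-x)\le Ex(1-x)\le\tfrac16.\tag{6}$$

The upper bound reads $3(yc-s)\le s^3$. Both sides vanish at zero, and their derivatives satisfy $3ys\le3s^2c$. The lower bound reads $ysc-2s^2+y^2\ge0$. This is a known hyperbolic inequality of Wilker type, which follows from

$$ysc-2s^2+y^2=\sum_{n\ge3}\frac{n-2}{2}\,\frac{(2y)^{2n}}{(2n)!}.$$

Now let $d$ be arbitrary, and put

$$U=\frac{\xi_j}{\xi_j+\xi_l},\qquad Z=\frac{\sum_{i\ne j,l}\tau_i\xi_i}{\xi_j+\xi_l}.$$

Then $U$ is uniform and independent of $Z$. With $D=(\tau_j+Z)U+(\tau_l+Z)(1-U)$ we have

$$x_j=\frac{\tau_jU}{D}=\alpha x,\qquad x_l=\frac{\tau_l(1-U)}{D}=\beta(1-x),$$

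where $\alpha=\tau_j/(\tau_j+Z)$, $\beta=\tau_l/(\tau_l+Z)$ and $x=(\tau_j+Z)U/D$. Given $Z$, the variable $x$ is of the kind considered in (6). Since $\alpha,\beta\le1$,

$$E(x_jx_l\mid Z)\le\tfrac16\alpha\beta\le\tfrac16\min(\alpha,\beta)\le\tfrac16E(x_j+x_l\mid Z),$$

which gives the upper bound. Also by (6),

$$E(x_jx_l\mid Z)\ge\tfrac23E(x_j\mid Z)\,E(x_l\mid Z).$$

Both conditional expectations on the right are decreasing functions of $Z$, so their covariance is nonnegative. Taking expectations gives the lower bound. □

PROOF OF LEMMA 2 (Two thirds of every variance). Work in the eigenbasis of $\Sigma$, and put $a_j=A_{jj}$. Averaging over the phases gives

$$E(\operatorname{tr}\Pi A)^2=E\Big(\sum_ja_jx_j\Big)^2+2\sum_{j<l}m_{jl}|A_{jl}|^2.$$

Since $\sum_jx_j=1$, it follows that

$$Q_\Sigma(A)=\sum_{j<l}m_{jl}(a_j-a_l)^2+\sum_{j<l}(\lambda_j+\lambda_l-2m_{jl})|A_{jl}|^2.\tag{7}$$

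On the other hand,

$$V_\rho(A)=\sum_{j<l}\lambda_j\lambda_l(a_j-a_l)^2+\sum_{j<l}(\lambda_j+\lambda_l)|A_{jl}|^2.$$

Compare the coefficients by Lemma 1. □

PROOF OF LEMMA 3 (The barycenter map). The derivatives of $\pi(Gg)$ with respect to $G$ are bounded, uniformly in $g$ and locally uniformly in $G$. Hence $b$ is smooth and we may differentiate under the expectation.

If $G'=\frac12AG$ with $A$ Hermitian, then $\Sigma'=\frac12(A\Sigma+\Sigma A)$, and $\Pi=\pi(Gg)$ satisfies

$$\Pi'=\tfrac12(A\Pi+\Pi A)-(\operatorname{tr}\Pi A)\Pi.$$

For Hermitian $B$, the number $\operatorname{tr}B\Pi'$ is the symmetric bilinear form associated with $V_\Pi$, evaluated at $(A,B)$. Therefore $E\,\Pi'=T_\Sigma(A)$.

The directions tangent to $\{\det\Sigma=1\}$ correspond exactly to the traceless $A$. By Lemma 2, $Q_\Sigma$ is positive definite on them. Thus $b$ is a local diffeomorphism on $\{\det\Sigma=1\}$.

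To prove bijectivity, fix a probability vector $\lambda$ with positive entries. On the hyperplane $\sum_jt_j=0$ consider

$$F(t)=E\log\sum_je^{t_j}\xi_j-\sum_j\lambda_jt_j .$$

Its Hessian is the first sum in (7), with $\tau_j=e^{t_j}$, so $F$ is strictly convex. It is coercive, because

$$F(t)\ge E\log\xi_1+(\min_j\lambda_j)(\max_jt_j-\min_jt_j).$$

Hence $F$ has exactly one critical point. That is, there is exactly one vector $\tau$ with product one such that $Ex_j=\lambda_j$ for all $j$. This proves surjectivity.

By uniqueness and permutation symmetry, $\lambda_j=\lambda_l$ forces $\tau_j=\tau_l$. If $b(\Sigma)=\rho$, the two matrices have a common eigenbasis. So $\Sigma$ is a scalar on each eigenspace of $\rho$, and these scalars are determined by the spectrum of $\rho$. This proves injectivity. □

PROOF OF LEMMA 4 (States that are not faithful). The last expression in (2) gives $I_\varepsilon\le I$. Regard the given decompositions $\Pi_\varepsilon$ as random elements of the Polish space of locally square integrable matrix functions on $\Theta$. They take values in the closed subset of functions which are rank-one projections almost everywhere.

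Cover $\Theta$ by countably many relatively compact coordinate balls. On each of them the expected squared $W^{1,2}$ norm of $\Pi_\varepsilon$ is bounded uniformly in $\varepsilon$, since $J_\varepsilon\le CI$. By Markov's inequality and Rellich's theorem, the laws are tight. Along a sequence $\varepsilon\to0$ they therefore converge to the law of a random function $\Pi$, of which we take a jointly measurable version. Integrating against test functions shows that $E\,\Pi=\rho$ almost everywhere.

Let $B$ be a relatively compact ball in a chart, and differentiate along a constant coordinate vector. The functional $\Pi\mapsto\int_B\operatorname{tr}(\Pi')^2$, set equal to $+\infty$ when $\Pi'\notin L^2(B)$, is lower semicontinuous. Hence

$$2E\int_B\operatorname{tr}(\Pi')^2\le C\int_BI.$$

This gives (ii) and (iii). Lebesgue's differentiation theorem, applied to the countably many rational coordinate vectors, gives $J\le CI$ almost everywhere. □

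PROOF OF THEOREM 1 (One parameter). By Lemma 4 it suffices to treat faithful models. Let $\Sigma(\theta)=b^{-1}(\rho(\theta))$, and let $A(\theta)$ be the Hermitian solution of $\Sigma'=\frac12(A\Sigma+\Sigma A)$. Both are smooth. Fix $\theta_0$ and solve the linear equation

$$G'=\tfrac12AG,\qquad G(\theta_0)=\Sigma(\theta_0)^{1/2}.$$

The matrices $GG^*$ and $\Sigma$ solve the same linear equation with the same initial value, so they coincide. Therefore $\Pi(\theta)=\pi(G(\theta)g)$ is a smooth fixed-weight decomposition of $\rho(\theta)$.

By (4), the information of each component is $V_\Pi(A)$. With Lemma 3 this gives

$$J=Q_\Sigma(A)=\operatorname{tr}A\rho'.$$

Now (3) and Lemma 2 yield $J^2\le I\,V_\rho(A)\le\frac32IJ$. □

PROOF OF THEOREM 2 (Viviani's curve). Write $\Pi=\frac12(\mathsf I+f\cdot\sigma)$, where $f$ is a random absolutely continuous curve of unit vectors. Then

$$Ef'=ru',\qquad J=E|f'|^2,\qquad I=r^2|u'|^2.$$

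Let $\langle\cdot\rangle$ denote the mean over $[0,2\pi]$, and put $\bar J=\langle J\rangle$. Since $u'=(\cos2\theta,\sin2\theta,-\sin\theta)$, we have $|u'|^2\le2$, and $\langle(u'\cdot e)^2\rangle=\frac12$ for every unit vector $e$. In particular $\langle|u'|^2\rangle=\frac32$ and $\langle I\rangle=\frac32r^2$.

Because $f'$ is orthogonal to $f$,

$$\tfrac32r=E\big\langle\{u'-(u'\cdot f)f\}\cdot f'\big\rangle\le\bar J^{1/2}\big\{\tfrac32-E\langle(u'\cdot f)^2\rangle\big\}^{1/2}.\tag{8}$$

The Cauchy–Schwarz inequality, applied on each side of $\theta=\pi$, gives

$$\langle|f-f(\pi)|^2\rangle\le\tfrac12\pi^2\langle|f'|^2\rangle.$$

Taking $e=f(\pi)$ and using the triangle inequality, we get

$$\{E\langle(u'\cdot f)^2\rangle\}^{1/2}\ge2^{-1/2}-\pi\bar J^{1/2}.$$

Whatever the sign of the right-hand side, it follows that $E\langle(u'\cdot f)^2\rangle\ge\frac12-\pi(2\bar J)^{1/2}$. Substitution in (8) gives

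$$\tfrac94r^2\le\bar J\{1+\pi(2\bar J)^{1/2}\}.$$

If $\bar J\le\frac94r^2$, the expression in braces is at most $1+3\pi r/\sqrt2<1+7r$. So in every case $\frac32\langle I\rangle=\frac94r^2\le(1+7r)\bar J$.

Finally, embed the model in $\mathbb C^d$. The components of any decomposition lie in the range of $\rho$, so the inequality still holds. By Lemma 4, a constant valid for all faithful one-parameter models on $\mathbb C^d$ is valid for the embedded model too. Let $r\to0$. □

PROOF OF THEOREM 3 (Any number of parameters). By Lemma 4 we may again assume that the model is faithful. Fix a parameter value and a tangent vector, and work in an eigenbasis of $\Sigma$. Put $S=\Sigma^{1/2}$, $s_j=\tau_j^{1/2}$ and $B=S'$, which is Hermitian. Define the Hermitian matrix $A$ by $\Sigma'=\frac12(A\Sigma+\Sigma A)$, so that

$$\tfrac12(\tau_j+\tau_l)A_{jl}=(s_j+s_l)B_{jl}.$$

Let $A_0$ be the diagonal part of $A$.

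For $j\ne l$ put

$$p=p_{jl}=\int_0^\infty\frac{\nu(t)\,dt}{(1+t\tau_j)(1+t\tau_l)},\qquad q=q_{jl}=\int_0^\infty\frac{t\,\nu(t)\,dt}{(1+t\tau_j)(1+t\tau_l)},$$

where $\nu(t)=Ee^{-tN}=\prod_i(1+t\tau_i)^{-1}$. Integrals of this kind are used in the real case by Dürre, Tyler and Vogel (2016). From $N^{-1}=\int_0^\infty e^{-tN}dt$ and $N^{-2}=\int_0^\infty te^{-tN}dt$ we obtain

$$E(\xi_j/N)=p+\tau_lq,\qquad E(\xi_j\xi_l/N^2)=q.$$

Hence

$$m_{jl}=\tau_j\tau_lq,\qquad\lambda_j+\lambda_l=(\tau_j+\tau_l)p+2\tau_j\tau_lq.\tag{9}$$

Apply (4) with $x=Sg$ and $x'=Bg$, and average over the phases of the coordinates of $g$. Since $A_{jj}=2B_{jj}/s_j$, the diagonal entries of $B$ contribute $Q_\Sigma(A_0)$. The pair $j<l$ contributes

$$4|B_{jl}|^2E\left\{\frac{\xi_j+\xi_l}{N}-(\tau_j+\tau_l)\frac{\xi_j\xi_l}{N^2}\right\}=8p|B_{jl}|^2.$$

Therefore

$$J=Q_\Sigma(A_0)+8\sum_{j<l}p_{jl}|B_{jl}|^2.\tag{10}$$

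By Lemma 3, (7) and (9), the off-diagonal entries of $\rho'=T_\Sigma(A)$ are

$$\rho'_{jl}=\tfrac12(\lambda_j+\lambda_l-2m_{jl})A_{jl}=p\,(s_j+s_l)B_{jl}.$$

Thus (2) gives

$$I=I_0+4\sum_{j<l}\frac{p_{jl}^2(s_j+s_l)^2}{\lambda_j+\lambda_l}|B_{jl}|^2,\qquad I_0=\sum_j\frac{(\rho'_{jj})^2}{\lambda_j}.\tag{11}$$

We compare (10) and (11) term by term. By (7), $\operatorname{tr}A_0\rho'=Q_\Sigma(A_0)$. The Cauchy–Schwarz inequality and Lemma 2 give

$$Q_\Sigma(A_0)^2\le I_0V_\rho(A_0)\le\tfrac32I_0Q_\Sigma(A_0),$$

so $Q_\Sigma(A_0)\le\frac32I_0$. By (9), the ratio of the coefficients of $|B_{jl}|^2$ in (10) and (11) is

$$2\,\frac{\tau_j+\tau_l+2\tau_j\tau_l\,q/p}{\tau_j+\tau_l+2s_js_l}.$$

It remains to prove that $s_js_lq\le p$.

This inequality is unaffected by rescaling $\Sigma$, so assume $s_js_l=1$. Put

$$h(t)=1+(\tau_j+\tau_l)t+t^2,\qquad\nu_0(t)=\prod_{i\ne j,l}(1+t\tau_i)^{-1}.$$

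The substitution $t\mapsto1/t$ on $(1,\infty)$ gives

$$p-q=\int_0^\infty\frac{(1-t)\nu_0(t)}{h(t)^2}\,dt=\int_0^1\frac{1-t}{h(t)^2}\{\nu_0(t)-t\,\nu_0(1/t)\}\,dt.$$

This is nonnegative because $\nu_0$ is positive and nonincreasing. □

PROOF OF THEOREM 4(a) (Two parameters on a qubit). Now $\langle\cdot\rangle$ and the norms refer to the uniform probability on $S^2$, and $\|\cdot\|$ is the $L^2$ norm. Spherical harmonics of degrees one and two have Laplace eigenvalues $2$ and $6$.

A decomposition is a random $W^{1,2}$ map $f:S^2\to S^2$ with $Ef(u)=ru$, and $\kappa=E\|\nabla f\|^2/(2r^2)$. Put $t=3r/2$. We show that every $W^{1,2}$ map $f:S^2\to S^2$ satisfies

$$\Phi(f):=\tfrac12\|\nabla f\|^2-2t\langle f\cdot u\rangle\ge-\tfrac23t^2+\tfrac1{45}t^4-O(t^5),\tag{12}$$

with an absolute implied constant. Since $E\langle f\cdot u\rangle=r$, taking expectations in (12) proves the assertion.

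For small $t$ the right-hand side of (12) is negative, so we may assume $\Phi(f)\le0$. With $m=\langle f\rangle$, Poincaré's inequality gives

$$\|f-m\|^2\le\tfrac12\|\nabla f\|^2\le2t\|f-m\|.$$

Hence $\|\nabla f\|=O(t)$ and $1-|m|^2=\|f-m\|^2=O(t^2)$. Rotating $u$ and $f$ together, we may assume $m=|m|e_3$. Sobolev's inequality then gives $\|f-e_3\|_{L^8}=O(t)$.

Write $f=(y,1-z)$, where $y$ takes values in $\mathbb R^2$ and has mean zero. Since $2z=|f-e_3|^2=|y|^2+z^2$, we have $\|z\|_{L^4}=O(t^2)$, and so

$$\|2z-|y|^2\|=O(t^4).\tag{13}$$

Put $v=(u_1,u_2)$ and $y=tv+h$, so that $\langle h\rangle=0$. The components of $v$ have degree one and $\|v\|^2=\frac23$. Hence

$$\Phi(f)+\tfrac23t^2=\tfrac12\|\nabla h\|^2+\tfrac12\|\nabla z\|^2+2t\langle u_3z\rangle.$$

Use (13), $\langle u_3|v|^2\rangle=0$ and $\|h\|^2\le\frac12\|\nabla h\|^2$ to get

$$\Phi(f)+\tfrac23t^2\ge\tfrac12(1-t)\|\nabla h\|^2+2t^2\langle u_3v\cdot h\rangle+\tfrac12\|\nabla z\|^2-O(t^5).\tag{14}$$

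If $\|\nabla h\|\ge4t^2$ and $t$ is small, the first two terms on the right sum to at least $t^4$, and (12) follows.

Otherwise $\|h\|_{L^4}=O(t^2)$, and (13) gives $\|z-\frac12t^2|v|^2\|=O(t^3)$. The degree-two part of $|v|^2$ is $\frac13-u_3^2$, which has squared norm $4/45$. Therefore

$$\tfrac12\|\nabla z\|^2\ge3\cdot\tfrac14t^4\cdot\tfrac4{45}-O(t^5)=\tfrac1{15}t^4-O(t^5).$$

The components of $u_3v$ have degree two, and $\|u_3v\|^2=2/15$. If $\eta$ is the norm of the degree-two part of $h$, the first two terms on the right of (14) sum to at least

$$3(1-t)\eta^2-2t^2\left(\tfrac2{15}\right)^{1/2}\eta\ge-\frac{2t^4}{45(1-t)}.$$

Since $\frac1{15}-\frac2{45}=\frac1{45}$, (12) follows. □

PROOF OF THEOREM 4(b) (The complement of a pure state). Put $n=d-1$. Fix a projection $P$ of rank $n$, and write the states of the model as $UPU^*/n$, with $U$ unitary. Here $\|\cdot\|$ is the Hilbert–Schmidt norm and $\langle\cdot\rangle$ is the Haar mean over $U$.

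Choose an orthonormal basis $\{H_a\}$ of the Hermitian matrices adapted to $P$. The matrices with $a\in\mathcal K$ commute with $P$. The remaining $2n$ matrices, with $a\in\mathcal N$, have only off-diagonal blocks. Let $\partial_a$ be the derivative along $Ue^{\mathrm itH_a}$ at $t=0$. By (2), the directions $a\in\mathcal N$ are orthogonal for $I$, and each has information $2/n$. As $k=2n$, it follows that

$$\kappa=\tfrac12E\sum_{a\in\mathcal N}\langle\|\partial_a\Pi\|^2\rangle.\tag{15}$$

Almost every component is supported, almost everywhere, in the range of the state. For such a component put $Y(U)=U^*\Pi U$. This is a $W^{1,2}$ function whose values are rank-one projections in the range of $P$. It satisfies $Y(UW)=W^*Y(U)W$ for every unitary $W$ commuting with $P$. Consequently

$$\langle Y\rangle=P/n,\qquad\langle\|Y-\langle Y\rangle\|^2\rangle=1-1/n,$$

and $Y$ is unchanged when $U$ is multiplied by a phase.

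Nonconstant functions of this kind have a spectral gap $2d$. Indeed, on the representation with highest weight $\mu_1\ge\dots\ge\mu_d$, the operator $-\sum_a\partial_a^2$ has the Casimir eigenvalue

$$\sum_j\mu_j^2+\sum_{j<l}(\mu_j-\mu_l).$$

Phase invariance means $\sum_j\mu_j=0$. For a nonzero integer weight with this property, the first sum is at least $2$ and the second is at least $(d-1)(\mu_1-\mu_d)\ge2(d-1)$. By the Peter–Weyl theorem,

$$\sum_a\langle\|\partial_aY\|^2\rangle\ge2d(1-1/n).\tag{16}$$

Next, differentiating $\Pi=UYU^*$ gives

$$U^*(\partial_a\Pi)U=\partial_aY+\mathrm i[H_a,Y].\tag{17}$$

For $a\in\mathcal K$ the left-hand side vanishes, so

$$\sum_{a\in\mathcal K}\|\partial_aY\|^2=\sum_{a\in\mathcal K}\|[H_a,Y]\|^2=2n\operatorname{tr}Y^2-2(\operatorname{tr}Y)^2=2(n-1).$$

Subtracting this from (16) leaves

$$\sum_{a\in\mathcal N}\langle\|\partial_aY\|^2\rangle\ge2(1-1/n).$$

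For $a\in\mathcal N$, the two terms on the right of (17) are orthogonal, because the first is supported in the range of $P$ and the second has only off-diagonal blocks. Moreover $\sum_{a\in\mathcal N}H_a^2=P+n(\mathsf I-P)$ and $YH_aY=0$, whence $\sum_{a\in\mathcal N}\|[H_a,Y]\|^2=2$. Thus

$$\sum_{a\in\mathcal N}\langle\|\partial_a\Pi\|^2\rangle\ge2(2-1/n),$$

and (15) gives $\kappa\ge2-1/n$. The last assertion follows from Lemma 4 on letting $d\to\infty$. □

PROOF OF COROLLARY 1 (Finite mixtures). Let $\pi(G(\theta)g)$ be the decomposition constructed in Theorem 1 or Theorem 3. Choose unit vectors $g_1,g_2,\dots$ that are equidistributed on the sphere. For traceless Hermitian $X$ put

$$F_m(\theta,X)=\frac1m\sum_{i=1}^m\pi\big(e^{X/2}G(\theta)g_i\big)-\rho(\theta).$$

By equicontinuity, $F_m$ and each of its derivatives converge uniformly on compact sets to $F(\theta,X)=E\,\pi(e^{X/2}G(\theta)g)-\rho(\theta)$ and its derivatives.

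We have $F(\theta,0)=0$. The derivative of $F$ in $X$ at zero is $T_{\Sigma(\theta)}$, which is invertible on traceless matrices. For large $m$, the implicit function theorem therefore gives smooth solutions $X_m(\theta)$ of $F_m=0$ near the closure of $\Theta_0$, and $X_m\to0$ in $C^1$.

The mean information of the resulting mixture of $m$ components converges to $J$ uniformly on $\Theta_0$. Since $I$ is continuous and positive definite, the claim follows. □

PROOF OF COROLLARY 2 (All observables at once). The case of a pure state is trivial. Otherwise apply Lemmas 2 and 3 on the range of $\rho$, whose projection we denote by $P$. For every state $\rho_1$ supported there,

$$V_{\rho_1}(A)=V_{\rho_1}(PAP)+\operatorname{tr}\rho_1A(\mathsf I-P)A.$$

The last term is nonnegative and linear in $\rho_1$, so the inequality extends to all observables on $\mathbb C^d$. Both $E\,\Pi$ and $EV_\Pi(A)$ are determined by $E(\Pi\otimes\Pi)$. By Carathéodory's theorem the ensemble can therefore be taken finite.

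For optimality, take the example of Petz and Virosztek (2014), the uniform state on a two-dimensional subspace. The variances of the three Pauli matrices on that subspace sum to $3$ in this state, and to $2$ in every pure state of the subspace. □
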